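# The Price of the Value Class in Markov Decision Processes with Low Bellman Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in Markov decision processes (MDPs) with Bellman rank $M$ and $A$ actions, given policies of Natarajan dimension $d_\Pi$ and value functions of pseudo-dimension $d_{\mathcal V}$. For classes closed under concatenation, the AVE algorithm of Dong, Peng, Wang and Zhou pays for both dimensions alike: its regret grows as $\sqrt{(d_\Pi+d_{\mathcal V})n}$ and its sample complexity as $(d_\Pi+d_{\mathcal V})/\epsilon^2$. We determine how far the dependence on $d_{\mathcal V}$ can be improved. For regret it cannot: every algorithm suffers $\Omega(\sqrt{MAd_{\mathcal V}n})$, even when $d_\Pi$ and the horizon are logarithmic. For sample complexity it can: the optimal cost of the value class is $MAd_{\mathcal V}/\epsilon$, up to horizon and logarithmic factors. No algorithm attains both rates, so online-to-batch conversion is polynomially suboptimal in the minimax sense. Without closedness, the cost rises to $\Omega(MAd_{\mathcal V}/\epsilon^2)$.

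## 1 Introduction

Let an episodic MDP have disjoint state layers $\mathcal X_1,\dots,\mathcal X_H$, a fixed initial state $x_1$, and actions $\mathcal A=\{0,\dots,A-1\}$. Rewards are nonnegative and sum to at most one along any trajectory. We write $V^\pi(x)$ for the value of a policy $\pi$ at $x$ and $V^*(x)$ for the optimal value, and we omit the argument when it is $x_1$.

A learner who does not know the MDP runs policies $\pi^{(1)},\dots,\pi^{(n)}$ and then outputs a policy $\hat\pi$. All of these may be randomized and history-dependent. Its *regret* is $\sum_i(V^*-V^{\pi^{(i)}})$. Its *sample complexity* is the number of episodes it needs to ensure $V^*-V^{\hat\pi}\le\epsilon$ with high probability.

### 1.1 Function approximation

As in [1, Sec. 6] and [2], a hypothesis is a pair $f=(\pi_f,v_f)$ of a deterministic policy and a function from states to $[0,1]$, with $v_f=0$ after layer $H$. The learner knows a class $\mathcal F$ of hypotheses. Let $d_\Pi\ge1$ bound the Natarajan dimension of $\Pi=\{\pi_f:f\in\mathcal F\}$, and let $d_{\mathcal V}\ge1$ bound the pseudo-dimension of $\mathcal V=\{v_f:f\in\mathcal F\}$.

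**Assumption 1.1 (realizability).** $\mathcal F$ contains $f^*=(\pi^*,V^*)$, where $\pi^*$ is optimal at every state.

The two dimensions can be far apart. An optimal policy may be a threshold rule while its value depends on the state in a complicated way. In contextual bandits this does not matter, because a policy class suffices. In MDPs the value class is what makes exploration possible, and we ask what it costs.

### 1.2 Bellman rank and concatenation

For a roll-in policy $\sigma$, the average Bellman error of $f$ at layer $h$ is
$$\mathcal E(f,\sigma,h)=\mathbb E\big[v_f(x_h)-r_h-v_f(x_{h+1})\ \big|\ a_1,\dots,a_{h-1}\sim\sigma,\ a_h=\pi_f(x_h)\big].$$

**Assumption 1.2 (Bellman rank).** For each $h$ there are vectors $\nu_h(\sigma),\xi_h(f)\in\mathbb R^M$ with $\|\nu_h(\sigma)\|_2\le1$ and $\|\xi_h(f)\|_2\le\zeta$ such that $\mathcal E(f,\sigma,h)=\langle\nu_h(\sigma),\xi_h(f)\rangle$ for all $\sigma\in\Pi$ and $f\in\mathcal F$.

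**Assumption 1.3 (closedness).** For any $f_1,\dots,f_H\in\mathcal F$, the hypothesis that equals $f_h$ on each layer $h$ belongs to $\mathcal F$.

### 1.3 From online learning back to PAC-learning

Our starting point is the guarantee for AVE.

**Theorem 1.4 ([1, Sec. 6]).** Under Assumptions 1.1–1.3, AVE has expected regret $\tilde O\big(\sqrt{M^2AH^4(d_\Pi+d_{\mathcal V})n}\big)$. Online-to-batch conversion gives sample complexity $\tilde O\big(M^2AH^4(d_\Pi+d_{\mathcal V})/\epsilon^2\big)$.

Our main lower bound says that the value class alone forces the product of regret and final error to be at least of order $MAd_{\mathcal V}$.

**Theorem 1.5.** Let $M\ge3$, $A\ge2$ and $d\ge50$ be integers, and let $H=\lceil\log_A(M-1)\rceil+\lceil\log_Ad\rceil+1$. There are a class $\mathcal F=\Pi\times\mathcal V$ with $d_\Pi\le H$ and $d_{\mathcal V}\le3d+H$, and a family of MDPs satisfying Assumptions 1.1–1.3 with $\zeta=2\sqrt M$, with the following property. For all integers $n,K\ge1$, every algorithm that uses $n$ episodes satisfies at least one of these statements:

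- (a) on some MDP in the family, its expected regret is at least $MAdK/300$;
- (b) on some MDP in the family, $V^*-V^{\hat\pi}>1/(4K)$ with probability at least $1/2$.

**Corollary 1.6.** On this family, every algorithm has worst-case expected regret at least $\sqrt{MAdn}/300$ when $n\ge MAd$. For $\epsilon\le1/8$, finding an $\epsilon$-optimal policy with probability above $1/2$ takes $\Omega(MAd/\epsilon)$ episodes.

The class does not depend on $n$ or $\epsilon$, and the rewards are deterministic. A $\sqrt n$ regret lower bound usually comes with a $1/\epsilon^2$ sample complexity lower bound, so the second statement may look weak. It is in fact tight.

**Theorem 1.7.** Under Assumptions 1.1–1.3, for any $\epsilon,\delta\in(0,1)$, there is an algorithm that with probability at least $1-\delta$ outputs an $\epsilon$-optimal policy in $\Pi$ after
$$\tilde O\left(MAH^3\Big(\frac{M+d_\Pi}{\epsilon^2}+\frac{d_{\mathcal V}}{\epsilon}\Big)\right)$$
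episodes.

Closedness was introduced in [1] for a regret analysis. It turns out to govern sample complexity as well.

**Theorem 1.8.** Let $M\ge3$, $A\ge2$, $d\ge50$ and $\epsilon\le1/12$. There are a finite class and a family of MDPs satisfying Assumptions 1.1 and 1.2, with $\zeta=2\sqrt M$ and
$$H,\ d_\Pi=O(\log(MAd/\epsilon)),\qquad d_{\mathcal V}\le d+O(\log(MAd/\epsilon)),$$
on which finding an $\epsilon$-optimal policy with probability at least $1/2$ takes more than $MAd/(5000\epsilon^2)$ episodes.

The table lists the terms that contain $d_{\mathcal V}$, omitting horizon and logarithmic factors.

| Criterion | Earlier upper bound | New upper bound | New lower bound |
|---|---|---|---|
| Regret, closed class | $\sqrt{M^2Ad_{\mathcal V}n}$ [1] | see Remark 1.10 | $\sqrt{MAd_{\mathcal V}n}$ |
| Samples, closed class | $M^2Ad_{\mathcal V}/\epsilon^2$ [1] | $MAd_{\mathcal V}/\epsilon$ | $MAd_{\mathcal V}/\epsilon$ |
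| Samples, general class | $M^2A^2d_{\mathcal V}/\epsilon^2$ [2] | | $MAd_{\mathcal V}/\epsilon^2$ |

**Remark 1.9 (online-to-batch conversion).** Suppose an algorithm has worst-case expected regret $R$. Taking $K=\lfloor300R/(MAd)\rfloor+1$ in Theorem 1.5 shows that its worst-case error is $\Omega(\min\{1,MAd/R\})$, however it processes its data. For example, let $M=3$, $A=2$ and $d=\lceil1/\epsilon\rceil$. The optimal sample complexity on our family is then $\tilde\Theta(\epsilon^{-2})$, while every algorithm with the regret guarantee of AVE needs $\tilde\Omega(\epsilon^{-3})$ episodes.

**Remark 1.10 (tightness for regret).** Corollary 1.6 matches Theorem 1.4 in $A$, $d_{\mathcal V}$ and $n$. Its dependence on $M$ is also attained when the value class is large. Run the algorithm of Theorem 1.7 with $\epsilon=\sqrt{MAH^3d_{\mathcal V}/n}$ and $\delta=1/n$, and then commit to its output. The expected regret is $\tilde O(\sqrt{MAH^3d_{\mathcal V}n})$ whenever $n\le MAH^3d_{\mathcal V}^3/(M+d_\Pi)^2$.

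### 1.4 Notations

We write $[m]=\{1,\dots,m\}$ and use $\hat{\mathbb E}$ for an empirical average. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in all parameters, including $\zeta$ and $1/\delta$. We make the usual measurability assumptions for infinite classes.

## 2 Technical overview

### 2.1 An overview of the lower bound

The learner chooses one of about $M$ branches and then sees one of $K$ equally likely contexts. It can take a safe reward of $1/2$, or use one of $A-1$ actions to enter a corridor. Exactly one triple of branch, context and action leads to a short combination lock with reward $1$. All other entries give nothing.

States on the correct path are points on the graph of an unknown polynomial, which has degree about $d$ at the start of the corridor. Such graphs form a class of dimension about $d$, yet fewer than $d$ random points on one of them look uniform. Each of the roughly $MAK$ triples must therefore be tried about $d$ times, at constant regret per trial. A learner that does not search loses about $1/K$ per episode.

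The search takes only about $MAdK$ episodes. This is why the same instances force $\sqrt n$ regret but only $1/\epsilon$ samples.

### 2.2 Key challenges in matching it

AVE pays $d_{\mathcal V}/\epsilon^2$ to estimate the Bellman errors of all hypotheses to accuracy $\epsilon$. If every surviving $v_f$ were within $O(\sqrt\epsilon)$ of $V^*$ in $L_2$, Bernstein's inequality would reduce this to $d_{\mathcal V}/\epsilon$. There are three obstacles.

**(C1) Small average Bellman error gives no $L_2$ control.** We obtain it from roll-outs. The function $V^*-V^\pi$ lies in $[0,1]$, so its second moment is at most its mean. Regression on the returns of an $\epsilon$-optimal roll-out thus locates $V^*$ to squared error $O(\epsilon)$. This in turn makes it cheap to find an $\epsilon/2$-optimal roll-out.

**(C2) One roll-out must be good after every candidate action rule.** Being good on average over actions would lose a factor of $A$. We choose the roll-out by solving a zero-sum game.

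**(C3) Testing each roll-in to accuracy $\epsilon/\sqrt M$ loses a factor of $M$.** We instead test the Euclidean norm of the errors over a block of roll-ins. Roll-ins are chosen adaptively, so each block gets fresh data. Dyadic blocks keep the overhead logarithmic.

## 3 Related work

Bellman rank and the policy–value formulation are due to [2]. Later frameworks include bilinear classes [3], Bellman eluder dimension [4] and model-free decision-estimation coefficients [5, 6]. Their guarantees use one complexity measure for the whole hypothesis class. The same is true of the recent near-optimal $1/\epsilon^2$ bounds for low-rank MDPs [7], which are stated in terms of a model class. To our knowledge, none of these works separates the cost of values from that of policies.

A policy class alone does not suffice for efficient learning [8, 9, 10, 11]. These lower bounds use combination locks with uninformative observations, and [9] also uses rare contexts. We borrow both devices. Those works do not restrict the value class, whereas we bound its dimension and obtain the rate as a function of it. The balance between costly trials and rare gains is the one behind the $\sqrt n$ rate in apple tasting [12].

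Conflicts between regret and final error are known for bandits [13], tabular MDPs [14] and linear MDPs [15]. Those results concern instance-dependent rates. The conflict in Remark 1.9 is between the minimax rates.

Several ideas in our algorithm have precedents. Variance reduction around a reference value appears in [16], and nuisance functions have a second-order cost in orthogonal statistical learning [17]. Recursion over concatenated policies comes from AVE. We also use Levin's multi-scale sampling [18], the dyadic decomposition of Bentley and Saxe [19], and a determinant argument as in [3].

## 4 The lower bound for closed classes

### 4.1 The construction

Put $m=M-1$, $H_0=\lceil\log_Am\rceil$ and $\ell=\lceil\log_Ad\rceil$, so that $H=H_0+1+\ell$. Let $D_j=\lceil(2/3)^jd\rceil$ for $0\le j<\ell$, and let $D_\ell=1$. Since $A\ge2$ and $A^\ell\ge d$,
$$\sum_{j<\ell}D_j\le3d+\ell,\qquad\sum_{j\le\ell}\frac1{A^jD_j}\le\frac1d\sum_{j\ge0}\Big(\frac34\Big)^j+\frac1d=\frac5d.\tag{1}$$

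An MDP in the family is specified by:

- an integer $K\ge1$ and a prime $q\ge d$;
- a secret $\theta=(i^*,k^*,a^*,c)\in[m]\times[K]\times[A-1]\times\mathcal A^\ell$, where $c=(c_0,\dots,c_{\ell-1})$;
- for each $j<\ell$, a polynomial $p_j$ over $\mathbb F_q$ of degree less than $D_j$, with graph $G_j\subset\mathbb F_q^2$.

Rewards are zero unless stated otherwise.

**The tree.** In the first $H_0$ layers, the state is the word of actions played so far. Number the words of length $H_0$ from $1$ to $A^{H_0}$. Word number $i$ selects branch $\min\{i,m+1\}$.

**The gate.** The states of layer $H_0+1$ are pairs $(i,k)\in[m+1]\times\mathbb N$. The learner arrives with the selected branch $i$ and a uniform context $k\in[K]$. Action $0$ pays $1/2$ and leads to a sink for the rest of the episode. Every other action enters the corridor.

**The corridor.** Index the last $\ell$ layers by $j=0,\dots,\ell-1$. Each consists of a sink and the disjoint union of the planes $\mathbb F_{q'}^2$ over primes $q'\ge d$.

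Action $a^*$ at $(i^*,k^*)$ leads to a uniform point of $G_0$. Every other entry leads to a uniform point of $\mathbb F_q^2\setminus G_0$. For $j<\ell-1$, action $c_j$ at a point of $G_j$ leads to a uniform point of $G_{j+1}$. Every other non-sink state–action pair of that layer leads to a uniform point of $\mathbb F_q^2\setminus G_{j+1}$. In the last layer, action $c_{\ell-1}$ at a point of $G_{\ell-1}$ pays $1$.

For each $K$ and $q$, the family also contains a *null* MDP. There, corridor states are independent uniform points of $\mathbb F_q^2$, and the corridor pays nothing.

**The class.** We take $\mathcal F=\Pi\times\mathcal V$, choosing freely in each layer from the following sets.

| Layer | Policies | Values |
|---|---|---|
| Tree | constant actions | $\frac12+\beta\,\mathbb I[x=x']$, for a state $x'$ and $\beta\in[0,\frac12]$ |
| Gate | equal to $0$ at all but at most one state | as in the tree |
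| Corridor layer $j$ | constant actions | zero, or the indicator of the graph of a polynomial of degree less than $D_j$ in one plane |

**Lemma 4.1.** We have $d_\Pi\le H$ and $d_{\mathcal V}\le3d+H$. Every MDP in the family satisfies Assumptions 1.1–1.3 with $\zeta=2\sqrt M$.

*Proof.* Both dimensions are subadditive over layers. In each layer the policies have Natarajan dimension at most one. In the tree and at the gate, shattering two states would require both thresholds to exceed $1/2$, but no function exceeds $1/2$ at two states. In corridor layer $j$, a shattered set lies on one graph, and any $D_j$ of its points determine that graph. It therefore has at most $D_j$ points. The dimension bounds now follow from (1).

Closedness holds by construction. In a non-null MDP, an optimal policy spells the word of branch $i^*$, plays $a^*$ at $(i^*,k^*)$ and $0$ at other gate states, and then spells $c$. The optimal value is:

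- $\frac12+\frac1{2K}$ at tree states on the path to $i^*$, and $\frac12$ at other tree states;
- $1$ at $(i^*,k^*)$, and $\frac12$ at other gate states;
- $\mathbb I[x\in G_j]$ in corridor layer $j$.

In a null MDP, always playing $0$ is optimal, and $V^*$ is $\frac12$ up to and including the gate and $0$ afterwards. This proves realizability.

In each layer, the state distribution of any policy is a mixture of at most $M$ fixed distributions. There are at most $A^{H_0-1}<m$ of them in a tree layer, $m+1$ at the gate, and three in a corridor layer. Let $\nu_h$ be the vector of mixture weights, and let $\xi_h(f)$ list the Bellman errors of $f$ under the components. These errors lie in $[-2,2]$, which gives Assumption 1.2. ∎

### 4.2 Regret analysis

Fix $n$, $K$ and an algorithm. Choose a prime $q\ge\max\{d,40\ell(n+1)^2\}$.

After the $n$ episodes, run one *test episode* with $\hat\pi$ in which the context is set to $k^*$. Let $\mathbb P_\theta$ be the law of the resulting $n+1$ episodes when the secret is $\theta$ and the polynomials are independent and uniform. Let $\mathbb P^0_\theta$ be their law in the null MDP. The latter depends on $\theta$ only through the context of the test episode.

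For $0\le j\le\ell$, call an episode *$j$-correct* if it plays $a^*$ at $(i^*,k^*)$ and then plays $c_0,\dots,c_{j-1}$. Let $N_j$ count the $j$-correct episodes. Call a transcript *quiet* for $\theta$ if

- $N_j<D_j$ for every $j\le\ell$, and
- within each corridor layer, the observed points have distinct first coordinates.

**Lemma 4.2.** If a transcript $\tau$ is quiet for $\theta$, then $\mathbb P_\theta(\tau)\ge\big(1-\ell(n+1)/q\big)\,\mathbb P^0_\theta(\tau)$.

*Proof.* We may assume $\mathbb P^0_\theta(\tau)>0$. Since $N_\ell=0$, the zero corridor rewards in $\tau$ are consistent with $\theta$. The factors for contexts and for the algorithm's choices are the same under both laws, so we only compare the factors for corridor states.

Suppose corridor layer $j$ contains $N_j$ points from $j$-correct episodes and $B_j$ other points. Its factor under $\mathbb P^0_\theta$ is $q^{-2(N_j+B_j)}$. Under $\mathbb P_\theta$ it is
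$$q^{-N_j}(q^2-q)^{-B_j}\cdot\Pr_{p_j}\big[\text{the }N_j\text{ points lie on }G_j\text{ and the }B_j\text{ points do not}\big].$$
The values of $p_j$ at any $N_j+1\le D_j$ distinct arguments are independent and uniform. By a union bound, the last probability is at least $q^{-N_j}(1-B_j/q)$. The ratio of the two factors is thus at least $1-(n+1)/q$. The polynomials are independent, so we may multiply over the $\ell$ layers. ∎

*Proof of Theorem 1.5.* Let $W$ be the expected number of corridor entries during the first $n$ episodes in the null MDP. The expected regret there is $W/2$. Since $m(A-1)\ge MA/3$, statement (a) holds if $W\ge m(A-1)Kd/50$. Suppose instead that $W<m(A-1)Kd/50$.

Draw $\theta$ uniformly and consider the null experiment. Its first $n$ episodes are independent of $\theta$, and the whole transcript is independent of $c$. Hence
$$\mathbb E N_j\le A^{-j}\Big(\frac{W}{m(A-1)K}+1\Big)\le\frac{d}{25A^j}.$$
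By Markov's inequality and (1), some $N_j$ reaches $D_j$ with probability at most $1/5$. A first coordinate repeats with probability at most $\ell(n+1)^2/q$. Lemma 4.2 then gives
$$\mathbb E_\theta\,\mathbb P_\theta(\text{quiet})\ge\frac45-\frac{2\ell(n+1)^2}{q}\ge\frac34 .$$

In a non-null MDP, let $S$ be the probability that $\hat\pi$ earns reward $1$ given the context $k^*$. The test episode of a quiet transcript does not earn it. Therefore $\mathbb ES\le1/4$, where the expectation is over $\theta$, the polynomials and the run. So for some fixed MDP, $S<1/2$ with probability at least $1/2$.

An episode that misses reward $1$ earns at most $1/2$, and $V^*=\frac12+\frac1{2K}$. Thus $V^*-V^{\hat\pi}\ge(1-S)/(2K)$, which proves (b). ∎

*Proof of Corollary 1.6.* For regret, take $K=\lceil\sqrt{n/(MAd)}\rceil$ and let $\hat\pi$ be uniform among the $n$ policies played. Case (a) is the claimed bound. In case (b), the expected regret is at least $n/(8K)\ge\sqrt{MAdn}/16$.

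For sample complexity, take $K=\lfloor1/(4\epsilon)\rfloor$. This excludes (b). Regret is at most $n$, so (a) gives $n\ge MAdK/300$. ∎

## 5 The localized elimination algorithm

We now describe the algorithm of Theorem 1.7. Add a layer $0$ with a single state, where every hypothesis plays $0$ and every action leads to $x_1$ without reward.

A *$(\rho,h)$-probe* is an episode that follows $\rho$ before layer $h$ and plays a uniform action at layer $h$. When $\rho$ and $h$ are clear, $\mathbb E_\pi$ denotes expectation with the action $\pi(x_h)$ in place of the uniform one. Put $w_\pi=A\,\mathbb I[a_h=\pi(x_h)]$. For any function $g$ of a probe,
$$\mathbb E[w_\pi g]=\mathbb E_\pi[g],\qquad\mathbb E[w_\pi^2g^2]=A\,\mathbb E_\pi[g^2].\tag{2}$$

Let $Y=\sum_{h'>h}r_{h'}$, $\Delta_f=v_f-V^*$ and $\epsilon_j=2^{-j}$. The algorithm maintains a shrinking set $\mathcal G\subseteq\mathcal F$. Say that $(\rho,h)$ is *$j$-localized* if
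$$\mathbb E_\pi\big[\Delta_f(x_{h+1})^2\big]\le104\,\epsilon_j\quad\text{for all }\pi\in\Pi,\ f\in\mathcal G.$$
This is automatic when $j=0$ or $h=H$, and it persists as $\mathcal G$ shrinks.

The parameters are
$$L=\lceil\log_2(6/\epsilon)\rceil,\qquad\alpha_j=\frac{\epsilon_j}{8H},\qquad T=\big\lceil M\big(13+6\ln(1+\zeta^2/\alpha_L^2)\big)\big\rceil,$$
$$\phi_j=\frac{\alpha_j}{2\sqrt{\log_2(2T)}},\qquad n_j=\Big\lceil\lambda AH^2\Big(\frac{M+d_\Pi}{\epsilon_j^2}+\frac{d_{\mathcal V}}{\epsilon_j}\Big)\Big\rceil.$$
Here $\lambda=\lceil C_0\iota^3\rceil$, where $\iota=\ln\big(4MAHd_\Pi d_{\mathcal V}(1+\zeta)/(\epsilon\delta)\big)$ and $C_0$ is a large universal constant.

**The main algorithm.** Set $\mathcal G=\mathcal F$ and create an empty list $\mathcal L_{h,j}$ for each $h\in[H]$ and $j\in[L]$. Call Localize$(\rho,0,L)$ with any $\rho\in\Pi$. It returns a point mass on some $f$. Output $\pi_f$.

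**The Localize procedure.** This procedure finds a mixture of roll-outs that is nearly optimal after every $\pi$, and then regresses on its returns.

> **Localize$(\rho,h,j)$**
>
> 1. If $j=0$ or $h=H$, return. Otherwise call Localize$(\rho,h,j-1)$.
> 2. Draw $n_j$ $(\rho,h)$-probes. Let $U(\pi,f)$ be $\hat{\mathbb E}[w_\pi v_f(x_{h+1})]$, rounded down to a multiple of $\epsilon_j/2$.
> 3. Let $f_\pi$ maximize $U(\pi,\cdot)$ over $\mathcal G$, and put $\Gamma(\pi,f)=U(\pi,f_\pi)-U(\pi,f)$. Find distributions $P$ on $\Pi$ and $Q$ on $\mathcal G$ with $\max_{\pi\in\Pi}\Gamma(\pi,Q)=\min_{f\in\mathcal G}\Gamma(P,f)$.
> 4. Run Search on the law of $(\pi,f_\pi)$, $\pi\sim P$. If it returns $(f,\sigma,h')$, call Learn$(\sigma,h',j)$ and go to line 3.
> 5. Draw $n_j$ new probes, finishing each with $\pi_F$ for an independent $F\sim Q$. If $\hat{\mathbb E}[w_\pi(v_F(x_{h+1})-Y)]>2\epsilon_j$ for some $\pi\in\Pi$, run Search on the law of $(\pi,F)$ to get $(f,\sigma,h')$, call Learn$(\sigma,h',j)$ and go to line 3. (Abort if Search returns nothing.)
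> 6. On the data of line 5, let $S(\pi,f)=\hat{\mathbb E}[w_\pi(v_f(x_{h+1})-Y)^2]$. Remove from $\mathcal G$ every $f$ with $S(\pi,f)>\inf_{f'\in\mathcal F}S(\pi,f')+13\epsilon_j$ for some $\pi\in\Pi$. Return $Q$.

In line 3, $\Gamma$ is extended to distributions by averaging. The matrix $U$ has finitely many distinct rows, since only the actions of $\pi$ on the sample matter. Because of rounding, it also has finitely many distinct columns. So the maximizers exist, and the minimax theorem supplies $P$ and $Q$. At $h=0$ there is only one distinct row, and we take $Q$ to be a point mass.

**The Search procedure.** This procedure inherits $\rho,h,j$ from its caller. For a pair $(\pi,f)$, let $\sigma_{\pi,f}$ follow $\rho$ before layer $h$, $\pi$ at layer $h$, and $\pi_f$ afterwards. Closedness gives $\sigma_{\pi,f}\in\Pi$, and this is our only use of it. By telescoping, the amount by which $f$ overestimates its own return is
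$$e(\pi,f):=\mathbb E_\pi\big[v_f(x_{h+1})-V^{\pi_f}(x_{h+1})\big]=\sum_{h'>h}\mathcal E(f,\sigma_{\pi,f},h').\tag{3}$$

> **Search$(\mu)$**, for a distribution $\mu$ on $\Pi\times\mathcal G$
>
> 1. For $i=0,\dots,j$, draw $\lambda2^{j-i}$ pairs from $\mu$. For each, run $\sigma_{\pi,f}$ for $\lambda4^i$ episodes. Accept the pair if $\hat{\mathbb E}[v_f(x_{h+1})-Y]>3\epsilon_i/8$.
> 2. If no pair is accepted, return nothing. Otherwise take an accepted pair and run $\sigma=\sigma_{\pi,f}$ for $\lambda H^24^j$ new episodes. Return $(f,\sigma,h')$, where $h'>h$ maximizes the empirical Bellman error of $f$.

**The Learn procedure.** This procedure records a roll-in and tests a dyadic block of recorded roll-ins.

> **Learn$(\sigma,h,j)$**
>
> 1. Call Localize$(\sigma,h-1,j-1)$ and Localize$(\sigma,h,j-1)$.
> 2. Append $\sigma$ to $\mathcal L_{h,j}$, obtaining $(\sigma_1,\dots,\sigma_t)$. Let $b$ be the largest power of two dividing $t$, and let $B=\{t-b+1,\dots,t\}$.
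> 3. Draw $bn_j$ episodes, each a $(\sigma_I,h)$-probe for an independent uniform $I\in B$. For $i\in B$, put
> $$\hat{\mathcal E}_i(f)=b\,\hat{\mathbb E}\big[\mathbb I[I=i]\,w_{\pi_f}\,(v_f(x_h)-r_h-v_f(x_{h+1}))\big].$$
> 4. Remove from $\mathcal G$ every $f$ with $\sum_{i\in B}\hat{\mathcal E}_i(f)^2>\phi_j^2$.

## 6 The analysis

A *sampling step* is one run of Search, one draw of probes in line 2 or 5 of Localize, or line 3 of Learn. Each uses fresh episodes. A step *succeeds* if the concentration bounds stated for it below hold. We show that, provided all earlier steps succeeded, each step succeeds with conditional probability at least $1-\delta'$, where $\delta'=\delta/(30HL^2T)$.

We argue by induction along the execution, maintaining two invariants:

- **(I1)** $f^*\in\mathcal G$.
- **(I2)** After Localize$(\rho,h,j)$ returns, $(\rho,h)$ is $j$-localized.

By Appendix A, each class of functions used below satisfies, with probability at least $1-\delta'/2$ over $N$ samples,
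$$|\hat{\mathbb E}g-\mathbb Eg|\le\sqrt{\mathbb E[g^2]\,\Lambda/N}+R\Lambda/N\quad\text{for all }g\text{ in the class},\tag{4}$$
where $R$ is the stated bound on $|g|$. If the class does not range over $\mathcal V$, we take $\Lambda=\Lambda_1=\tilde O(M+d_\Pi)$. Otherwise we take $\Lambda=\Lambda_2=\tilde O(M+d_\Pi+d_{\mathcal V})$. Our choice of $n_j$ ensures
$$\frac{A\Lambda_1}{n_j}\le\kappa\phi_j^2,\qquad\frac{A\Lambda_2}{n_j}\le\frac{\kappa\phi_j^2}{\epsilon_j},\tag{5}$$
where the constant $\kappa$ can be made arbitrarily small by increasing $C_0$. Note also that $\phi_j\le\epsilon_j$.

### 6.1 Analysis for sub-procedures

**Lemma 6.1 (Search).** With probability at least $1-\delta'$, both of the following hold:

- (a) any returned triple satisfies $\mathcal E(f,\sigma,h')\ge\alpha_j$;
- (b) if $\mathbb E_\mu[e]\ge\epsilon_j$, a triple is returned.

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta'/2$, all estimates at scale $i$ in line 1 are accurate to $\epsilon_i/8$, and those in line 2 are accurate to $\epsilon_j/(16H)$. An accepted pair then has $e>\epsilon_j/4$. By (3), some layer has Bellman error above $\epsilon_j/(4H)$. The selected layer has error at least $\epsilon_j/(8H)$, which proves (a).

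For (b), since $e\le1$,
$$\epsilon_j\le\mathbb E_\mu[e]\le\frac{\epsilon_j}2+\sum_{i=0}^j\epsilon_i\,\mu(e>\epsilon_i/2).$$
So some $i$ has $\mu(e>\epsilon_i/2)\ge2^{i-j}/(2j+2)$. Such a pair is drawn at scale $i$ except with probability $\exp(-\lambda/(2j+2))\le\delta'/2$, and it is then accepted. ∎

**Lemma 6.2 (Localize).** As long as the sampling steps succeed, Localize$(\rho,h,j)$ does not abort and preserves (I1) and (I2). If it returns $Q$, then $\beta:=V^*-\mathbb E_{F\sim Q}V^{\pi_F}$ satisfies
$$\mathbb E_\pi[\beta(x_{h+1})]\le6\epsilon_j\quad\text{for all }\pi\in\Pi.\tag{6}$$

*Proof.* Assume $j\ge1$ and $h<H$. All functions of a state are evaluated at $x_{h+1}$ in this proof.

*Concentration.* After line 1, $(\rho,h)$ is $(j-1)$-localized. By (2), the functions $w_\pi\Delta_f$ with $f\in\mathcal G$ have second moment at most $208A\epsilon_j$, and they are bounded by $A$. By (4) and (5), their averages in line 2 are accurate to $\epsilon_j/2$. Allowing for rounding,
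$$\big|U(\pi,f)-U(\pi,f^*)-\mathbb E_\pi\Delta_f\big|\le\epsilon_j\quad\text{for all }\pi\in\Pi,\ f\in\mathcal G.\tag{7}$$
This remains true as $\mathcal G$ shrinks.

In line 5, $F$ is part of the sample. The functions $w_\pi(v_F-Y)$ are therefore indexed by $\pi$ alone, and (4) applies with $\Lambda_1$. Their magnitude and second moment are at most $A$, so
$$\big|\hat{\mathbb E}[w_\pi(v_F-Y)]-\mathbb E_{F\sim Q}\,e(\pi,F)\big|\le\epsilon_j\quad\text{for all }\pi\in\Pi.\tag{8}$$
By Lemma 6.1(b), line 5 does not abort.

On the same sample, let $Z_{\pi,f}=w_\pi\Delta_f\,(v_f+V^*-2Y)$, so that $\hat{\mathbb E}Z_{\pi,f}=S(\pi,f)-S(\pi,f^*)$. We have $|Z_{\pi,f}|\le2A$ and $\mathbb EZ_{\pi,f}^2\le4A\,\mathbb E_\pi\Delta_f^2$. By (4), (5) and the AM–GM inequality,
$$|\hat{\mathbb E}Z_{\pi,f}-\mathbb EZ_{\pi,f}|\le\tfrac14\mathbb E_\pi\Delta_f^2+\epsilon_j\quad\text{for all }\pi\in\Pi,\ f\in\mathcal F.\tag{9}$$

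*The roll-out is good after every $\pi$.* Suppose line 6 is reached. Search returned nothing in line 4, so $\mathbb E_{\pi\sim P}\,e(\pi,f_\pi)<\epsilon_j$. Since $V^{\pi_f}\le V^*$, we always have $\mathbb E_\pi\Delta_f\le e(\pi,f)$. By (I1) and (7),
$$\max_\pi\Gamma(\pi,Q)\le\Gamma(P,f^*)\le\mathbb E_{\pi\sim P}\big[\mathbb E_\pi\Delta_{f_\pi}\big]+\epsilon_j\le2\epsilon_j.$$
Now fix any $\pi$. Using (7) and $U(\pi,f^*)\le U(\pi,f_\pi)$,
$$\mathbb E_{F\sim Q}\,\mathbb E_\pi[V^*-v_F]\le\Gamma(\pi,Q)+\epsilon_j\le3\epsilon_j.$$
The test in line 5 was passed, so (8) gives $\mathbb E_{F\sim Q}\,e(\pi,F)\le3\epsilon_j$. Adding the last two bounds proves (6).

*Regression.* Since $0\le\beta\le1$, (6) implies $\mathbb E_\pi\beta^2\le6\epsilon_j$. Given the trajectory up to $x_{h+1}$, the return $Y$ has mean $V^*-\beta$. Hence
$$\mathbb EZ_{\pi,f}=\mathbb E_\pi[\Delta_f^2+2\Delta_f\beta]\ge\tfrac12\mathbb E_\pi\Delta_f^2-12\epsilon_j.$$
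Together with (9), this gives
$$S(\pi,f)-S(\pi,f^*)\ge\tfrac14\mathbb E_\pi\Delta_f^2-13\epsilon_j\quad\text{for all }\pi\in\Pi,\ f\in\mathcal F.$$
The right side is at least $-13\epsilon_j$, so line 6 keeps $f^*$. For any survivor the left side is at most $13\epsilon_j$, so $\mathbb E_\pi\Delta_f^2\le104\epsilon_j$. ∎

**Lemma 6.3 (Learn).** As long as the sampling steps succeed, Learn$(\sigma,h,j)$ keeps $f^*$, and every surviving $f$ satisfies $\sum_{i\in B}\mathcal E(f,\sigma_i,h)^2\le4\phi_j^2$.

*Proof.* It suffices to show that, for every $f\in\mathcal G$, the vector $(\hat{\mathcal E}_i(f))_{i\in B}$ is within Euclidean distance $\phi_j$ of its mean $(\mathcal E(f,\sigma_i,h))_{i\in B}$. Indeed, that mean is zero for $f^*$.

For a unit vector $u\in\mathbb R^B$, we have $\sum_iu_i\hat{\mathcal E}_i(f)=\hat{\mathbb E}[g_1+g_2]$, where
$$g_1=b\,u_I\,w_{\pi_f}\big(V^*(x_h)-r_h-V^*(x_{h+1})\big),\qquad g_2=b\,u_I\,w_{\pi_f}\big(\Delta_f(x_h)-\Delta_f(x_{h+1})\big).$$
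Both are bounded by $2bA$, and $\mathbb E[b^2u_I^2]=b$. Also $b\le T$ by Lemma 6.4 below, whose proof uses only earlier calls.

The functions $g_1$ are indexed by $u$ and a policy, and $\mathbb Eg_1^2\le4bA$. For each $i\in B$, both $(\sigma_i,h-1)$ and $(\sigma_i,h)$ are $(j-1)$-localized. The first fact, applied with the policy $\sigma_i$, controls $\Delta_f(x_h)$. The second, applied with $\pi_f$, controls $\Delta_f(x_{h+1})$. Thus $\mathbb Eg_2^2\le832\,bA\epsilon_j$.

Apply (4) to both classes with $N=bn_j$. Uniformly in $u$ and $f$, the total deviation is at most
$$\sqrt{\frac{4A\Lambda_1}{n_j}}+\sqrt{\frac{832A\epsilon_j\Lambda_2}{n_j}}+\frac{2A(\Lambda_1+\Lambda_2)}{n_j}\le\phi_j,$$
by (5). Taking the supremum over $u$ finishes the proof. ∎

### 6.2 Sample complexity analysis

**Lemma 6.4.** As long as the sampling steps succeed, Learn$(\cdot,h,j)$ is called fewer than $T$ times for each $h$ and $j$.

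*Proof.* Suppose it is called $T$ times. Let $(f_t,\sigma_t,h)$ be the triple that causes the $t$-th call, and write $\nu_t=\nu_h(\sigma_t)$ and $\xi_t=\xi_h(f_t)$. Lemma 6.1 gives $\langle\nu_t,\xi_t\rangle\ge\alpha_j$.

A call to Learn at level $j$ only invokes procedures at lower levels. So the first $t-1$ calls have finished by the time $f_t$ is drawn from $\mathcal G$. The binary expansion of $t-1$ partitions $[t-1]$ into at most $\log_2(2T)$ blocks tested by those calls. Lemma 6.3 yields
$$\sum_{s<t}\langle\nu_s,\xi_t\rangle^2\le4\phi_j^2\log_2(2T)=\alpha_j^2.$$

Let $\Sigma_t=(\alpha_j/\zeta)^2I_M+\sum_{s<t}\nu_s\nu_s^\top$. Then $\xi_t^\top\Sigma_t\xi_t\le2\alpha_j^2$, and Cauchy–Schwarz gives $\nu_t^\top\Sigma_t^{-1}\nu_t\ge1/2$. Thus $\det\Sigma_{t+1}\ge\frac32\det\Sigma_t$. Put $x=T/M$ and $y=\zeta^2/\alpha_j^2$. Bounding $\det\Sigma_{T+1}$ through its trace, we get $(3/2)^x\le1+xy$.

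On the other hand, $x\ge13+6\ln(1+y)$, so $(3/2)^x=(5/4)^x(6/5)^x>(1+x)(1+y)$. This is a contradiction. ∎

*Proof of Theorem 1.7.* While all sampling steps succeed, there are at most $HLT$ calls to Learn. Hence there are at most $(L+1)(1+2HLT)\le6HL^2T$ calls to Localize. Every pass through line 3 of Localize ends in a call to Learn or a return, so there are at most $7HL^2T$ passes. Each pass has at most three sampling steps.

Counting also line 2 of Localize and line 3 of Learn, there are fewer than $30HL^2T$ sampling steps. A union bound over the first failure shows that all succeed with probability at least $1-\delta$. The algorithm then terminates, and (6) at layer $0$ gives $V^*-V^{\pi_f}\le6\epsilon_L\le\epsilon$.

The block sizes for one list sum to at most $T\log_2(2T)$, so line 3 of Learn uses $\tilde O(HMn_L)$ episodes overall. Each of the other $\tilde O(HM)$ sampling steps uses $\tilde O(n_L)$ episodes. Substituting $n_L$ gives the theorem. ∎

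## 7 Classes that are not closed

Our algorithm learns a good roll-out after each deviation from a roll-in. To prove Theorem 1.8, we make this impossible by placing a lock where no policy of the class ever goes.

**The construction.** Put $\eta=2\epsilon$ and $n=\lfloor MAd/(5000\epsilon^2)\rfloor$. Let $\ell$ be the least integer with $A^\ell\ge16(n+1)$. Keep $m$ and the tree of Section 4. The secret is now
$$\theta=(i^*,a^*,c,\omega)\in[m]\times[A-1]\times\mathcal A^\ell\times[2^d].$$

After selecting a branch $i$, the learner spells a word $u\in\mathcal A^\ell$, with the state recording the branch and the letters so far. It reaches the gate state $(i,u)$, where there are two kinds of action.

- Action $0$ leads to a sink and pays a Bernoulli reward. The mean is $\frac12+3\eta$ if $(i,u)=(i^*,c)$, and $\frac12+\eta$ otherwise.
- An action $a\ne0$ reveals a vector $z$ of independent bits indexed by $\mathcal A^\ell\times[2^d]$. All bits are fair, except that $z_{c,\omega}$ has mean $\frac12+2\eta$ when $(i,a)=(i^*,a^*)$. The learner then spells a second word $u'\in\mathcal A^\ell$, with the state recording $z$ and the letters so far. It finally receives $z_{c,\omega}\,\mathbb I[u'=c]$.

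Let $\pi_\theta$ spell the word of branch $i^*$ and then $c$. At the gate it plays $a^*$ if $i=i^*$ and $u\ne c$, and plays $0$ otherwise. After the gate it spells $c$. This policy is optimal at every state. The optimal gate values are $\frac12+3\eta$ at $(i^*,c)$, $\frac12+2\eta$ elsewhere in branch $i^*$, and $\frac12+\eta$ in other branches.

Let $\mathcal F$ consist of the pairs $(\pi_\theta,V^*_\theta)$, so that Assumption 1.1 holds. Since $\pi_\theta$ does not depend on $\omega$, we have $|\Pi|\le MA^{\ell+1}$ and $|\mathcal V|\le2^dMA^{\ell+1}$. Each dimension is at most the binary logarithm of the cardinality, and $H=H_0+2\ell+1$. This gives the stated bounds on $H$, $d_\Pi$ and $d_{\mathcal V}$.

**Bellman rank.** Before the gate, all MDPs in the family coincide, so all Bellman errors vanish. After the gate, every policy in $\Pi$ is in the sink, and they vanish again.

At the gate, each roll-in in $\Pi$ reaches a single state $(i,u)$ with $i\le m$. Let $\theta$ be the true secret, suppose $(i,u)\ne(i^*,c)$, and consider a hypothesis $\theta'=(i',a',c',\omega')$.

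- If $i\ne i'$, it plays $0$ and predicts $\frac12+\eta$. Its error is $0$.
- If $(i,u)=(i',c')$, then $\theta'\ne\theta$. It plays $0$ and predicts $\frac12+3\eta$. Its error is $2\eta$.
- If $i=i'$ and $u\ne c'$, it plays $a'$ and predicts $\frac12+2\eta$, and its next value is $z_{c',\omega'}$. Its error is $2\eta\,\mathbb I[\theta'\ne\theta]$.

In all cases the error is $2\eta\,\mathbb I[i=i']\,\mathbb I[\theta'\ne\theta]$, which does not depend on $u$. Counting the state $(i^*,c)$ separately, the roll-ins produce at most $m+1=M$ distinct error vectors. So Assumption 1.2 holds with $\nu_h$ a standard basis vector.

**Indistinguishability.** Consider a null MDP in which all bits are fair, action $0$ at the gate always has mean $\frac12+\eta$, and the final reward is zero. Put $s=\lfloor d/(48\eta^2)\rfloor$.

Fix $(i^*,a^*,c)$ and draw $\omega$ uniformly. Sample in advance the first $s$ vectors $z$ to be revealed by the pair $(i^*,a^*)$. Under the null, the likelihood ratios for different $\omega$ are independent, with mean one and second moment $(1+16\eta^2)^s$. The $\chi^2$-divergence of their mixture from the null is therefore at most $e^{d/3}2^{-d}$. So these $s$ vectors can be coupled with their null counterparts, failing with probability at most $1/8$.

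Share all other randomness between the two runs. When the coupling holds, the runs agree until the learner uses $(i^*,a^*)$ more than $s$ times or spells $c$.

Now draw $(i^*,a^*,c)$ uniformly as well. The null run is independent of it. By Markov's inequality, that run uses $(i^*,a^*)$ more than $s$ times with probability at most
$$\frac{n}{m(A-1)(s+1)}\le\frac{3\cdot192}{5000}<\frac18.$$
The null run spells at most $2n$ words, and its output policy spells at most two words before the gate with probability at least $1/2$ each. The word $c$ is among all these with probability at most $(2n+2)/A^\ell\le1/8$.

Hence, with probability at least $5/8$, the output in the true MDP misses $(i^*,c)$ with probability above $1/2$. It then loses more than $\eta/2=\epsilon$. The same holds for some fixed $\theta$, which proves Theorem 1.8. ∎

## 8 Conclusion

Under the assumptions of AVE, the value class costs $\sqrt{d_{\mathcal V}n}$ in regret but only $d_{\mathcal V}/\epsilon$ in samples. Both rates are optimal, they cannot be attained together, and the second requires closedness. We have not optimized the dependence on $H$, and our algorithm is not computationally efficient. Outside the range in Remark 1.10, a factor $\sqrt M$ separates our regret lower bound from Theorem 1.4. We also do not know whether the term $M^2A/\epsilon^2$ in Theorem 1.7 is needed when $d_\Pi\ll M$.

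## Appendix A. Probabilistic tools

Say that a class of functions into $[-R,R]$ has *size* $D\ge1$ if, for every finitely supported probability measure and every $\gamma\in(0,1]$, it has an $L_1$ cover of radius $\gamma R$ with at most $(2/\gamma)^D$ elements. We use the following standard uniform Bernstein inequality.

**Lemma A.1 ([20]; see [1, Corollary F.4]).** There is a universal constant $C$ with the following property. For a class of size $D$ and $N\ge2$ i.i.d. samples, inequality (4) holds with probability at least $1-\delta''$ for $\Lambda=C(D\ln N+\ln(1/\delta''))$.

The cited statement uses a common variance bound. The form above follows by applying it to the subclasses with second moment at most $4^{-k}R^2$, for $0\le k\le\lceil\log_2N\rceil$, and taking a union bound.

The classes in Section 6 are built from three ingredients:

- $\mathcal V$, which has size $O(d_{\mathcal V})$ by Haussler's bound [21].
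- The indicators $\mathbb I[a=\pi(x)]$. By Natarajan's lemma [22], $\Pi$ has at most $(NA^2)^{d_\Pi}$ restrictions to $N$ states. So these indicators have VC dimension, and hence size, $O(d_\Pi\ln(Ad_\Pi))$.
- The maps $i\mapsto u_i$ for unit vectors $u\in\mathbb R^b$. These have size $O(b)$, and $b\le T=O(M\iota)$.

Taking a bounded number of sums and products of these classes and of fixed bounded functions adds their sizes, up to a constant factor. All sample sizes satisfy $\ln N=O(\iota+\ln C_0)$, and $\ln(1/\delta')=O(\iota)$. We may therefore take
$$\Lambda_1=O\big((M+d_\Pi)\,\iota^2\ln C_0\big),\qquad\Lambda_2=O\big((M+d_\Pi+d_{\mathcal V})\,\iota^2\ln C_0\big).$$
Since $\phi_j^{-2}=O(H^2\iota/\epsilon_j^2)$, this gives (5) with $\kappa=O(\ln C_0/C_0)$.
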